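# Who Pays for Price Discovery? Free Entry, Rented Depth, and the Limits of Order Books in Many-Outcome Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker facing an informed trader can widen its quotes, which distorts the price, or absorb a loss, which requires a subsidy. We show that when information is spread over many outcomes, this trade-off binds order books but nearly disappears for general automated market makers (AMMs).

We study one trader arriving at committed quotes, and call a market competitive if its makers break even and no small entrant can profit. Suppose demand is smooth and monotone, the posterior satisfies a Poincaré inequality, and some subsidized cost function implements the efficient trade. Then competitive markets exist, and their total pricing error and deadweight loss obey bounds that do not involve the number of claims.

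For an $n$-outcome event with regular independent shocks and an overreacting CARA or mean–variance trader, we obtain sharp rates for large $n$. Every competitive market has relative pricing error $\Theta(n^{-1/2})$. In the CARA case, an LMSR that rents its depth to the trader attains this rate without subsidy. The best break-even order book on $N$ arbitrary contracts has relative error $\Theta(1/\log(2+N/n)+n^{-1/2})$. Consequently, in these economies every book with at most $e^{c\sqrt n}$ contracts either loses money or invites entry.

## 1 Introduction

A prediction market is useful when its closing price is the probability that its traders' information justifies. Hanson's (2003) logarithmic market scoring rule (LMSR) buys such a price with a subsidy. A central limit order book (CLOB) needs no subsidy, but its makers recover their losses to informed flow through a spread, which moves the price away from the posterior.

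Zang, Andrade, and Nakajima (2026) place the two mechanisms side by side, with behavioral demand financing the makers. Their book screens informed traders out and their LMSR pays to absorb them. They conclude that makers must choose between these two responses, and they argue that the book's disadvantage grows with the number of outcomes.

As they point out, their book maker has a single two-sided quote. This restriction matters. For one risky asset, Glosten (1994) showed that a book with a full ladder of competitive orders withstands entry by other trading mechanisms. If the same held for many outcomes, unsubsidized AMMs would have nothing to add. We therefore let makers post any convex menu and ask three questions.

First, *must an unsubsidized market misprice?* Second, *can an order book do whatever an AMM does,* once it may list arbitrary contracts and carry arbitrary ladders? Third, *which mechanism survives free entry?*

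**Contributions.** The three answers share one cause. When a trader's information consists of many small pieces, a maker cannot predict the direction of her trade, but it can predict the total value of her information. It can charge for that total while barely distorting marginal prices.

First, competition finds this charge. Assume smooth, monotone demand and a Poincaré inequality for the posterior. If a subsidized cost function would make the price equal the posterior, then every competitive market comes within a constant distance of that outcome (Theorem 1). The constant depends on curvature and on the Poincaré constant, but not on the dimension. Thus $d$ independent copies of such a market, quoted jointly, have bounded total deadweight loss as $d$ grows.

Second, a book cannot levy this charge efficiently. When adverse selection is spread smoothly over $d$ directions, every book on $N$ contracts has a pricing error or a subsidy of order at least $1/\log(2+N/d)$ per claim (Theorem 2). This holds even if a planner designs the contracts and the ladders.

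Third, for a large $n$-outcome event with independent shocks and an overreacting CARA or mean–variance trader, both bounds are sharp (Theorem 3). One explicit AMM attains the optimal rate, whereas a book needs $e^{\Theta(\sqrt n)}$ contracts to attain it. No book with at most $e^{c\sqrt n}$ contracts both breaks even and withstands entry (Corollary 1).

§3 gives the model, §4 treats competitive markets, §5 treats books, and §6 derives the $n$-outcome rates. The proofs are in the appendix.

## 2 Background and Related Work

Four literatures supply the question and the tools.

**Entry-Proof Markets.** Glosten (1994) and Attar, Mariotti, and Salanié (2021) characterize the budget-balanced tariff that deters entry when one divisible good is traded nonexclusively. Our equilibrium concept is theirs restricted to small entrants. The restriction makes the conclusions about *every* competitive market stronger and the existence statement weaker. Their constructions order types along a line, which is unavailable with many claims. For several goods, McAfee, McMillan, and Whinston (1989) and Curry, Fan, and Parkes (2024) show that a monopolist gains from bundling; the latter treat a market maker facing adverse selection. We study competition and how its outcome scales with dimension.

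**Linking Many Decisions.** The idea that large numbers weaken private information is well established. Armstrong (1999) and Bakos and Brynjolfsson (1999) use it to show that two-part tariffs and bundles are nearly optimal for a many-product monopolist, and Jackson and Sonnenschein (2007) use it to obtain approximate efficiency. Subrahmanyam (1991) and DeMarzo (2005) show that diversification can reduce adverse selection. Our explicit AMM is a convex version of a two-part tariff. What we add is that free entry forces near-efficiency under common values and nonexclusive trade, with a total loss that stays bounded.

**Cost-Function Market Makers.** We use the convex duality of Abernethy, Chen, and Vaughan (2013). Bhaskara, Frongillo, Lindgren, and Papireddygari (2023) show that the dual functions of parallel makers add, and that pairwise markets cannot express all liquidity on three or more securities. Milionis, Moallemi, and Roughgarden (2023) count the ticks a two-asset book needs to approximate a demand curve. We allow unlimited ticks and count contracts. Variable depth appears in Othman, Pennock, Reeves, and Sandholm (2013), and our cost function (6) is a depth-capped form of the entropic value-at-risk of Ahmadi-Javid (2012).

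**Polyhedral Approximation.** Building on Nazarov (2003), De, Nadimpalli, and Servedio (2023) show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient to approximate a ball of Gaussian measure one half. This is the closest mathematical antecedent of our contract count, and our upper bound follows theirs in sampling random directions. Our lower bound must handle ladders, non-Gaussian types, and error measured in prices. It uses the degrees-of-freedom calculation of Stein (1981), as applied to polyhedral penalties by Tibshirani and Taylor (2012).

## 3 Market and Information Structure

Positions $x$ and price vectors $p$ lie in a Euclidean space $V$ of dimension $d$. Prices are measured from the prior, and payments are net of prior value. For a random vector $Y$, write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

### 3.1 Timing

*$t=0$: quoting.* Risk-neutral makers commit to menus.

*$t=1$: trade.* One trader arrives and may combine offers from any makers.

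*$t=2$: settlement.* The claims pay out.

### 3.2 Participants and Information

**The trader.** Her type $\mu\in V$, with $\mathbb E\mu=0$, is the correct expected value of the claims given her information. She maximizes $u_\mu(x)$ minus her payment, where $u_\mu$ is concave and differentiable and $u_\mu(0)=0$. The function $u_\mu$ includes her risk aversion and any error in her beliefs. Information and behavioral demand therefore belong to the same trader. In Zang et al. (2026) they belong to separate populations, so our results do not contradict theirs.

Write
$$
v(\mu,p)=\sup_x\{u_\mu(x)-p\cdot x\},\qquad X(\mu,p)=-\nabla_pv(\mu,p)
$$
for her surplus and demand at linear prices. The *efficient trade* $x^*=x^*(\mu)$ maximizes $u_\mu(x)-\mu\cdot x$, and the first-best surplus is $v(\mu,\mu)$.

**Assumption 1 (Smooth demand and dispersed information).** All types lie in a compact convex set $\Omega$, the function $v$ is $C^2$ near $\Omega\times\Omega$, and there are constants $0<\alpha\le\beta$ and $\sigma>0$ such that:

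(i) *(curvature)* on $\Omega\times\Omega$, we have $\alpha I\preceq\nabla_p^2v\preceq\beta I$, and $\nabla_\mu\nabla_pv$ has operator norm at most $\beta$;

(ii) *(adverse selection)* $(X(\mu,p)-X(\mu',p))\cdot(\mu-\mu')\ge0$ for all $\mu,\mu',p\in\Omega$;

(iii) *(Poincaré inequality)* $\mu$ has a density, and $\operatorname{Var}f(\mu)\le\sigma^2\|\nabla f(\mu)\|^2$ for every Lipschitz $f$.

Clause (ii) says that types who demand more are costlier to serve. Clause (iii) limits the size of any common factor in the trader's information. For independent coordinates, $\sigma$ can be taken to be the largest one-dimensional constant.

**The makers.** A *market* is a closed proper convex tariff $T$ with $T(0)\le0$. We describe it by its conjugate
$$
G(q)=\sup_x\{q\cdot x-T(x)\}\ge0 .
$$
When makers operate in parallel, their functions $G$ add. We consider only markets in which the trader's problem has a solution.

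Her trade $x$ and the *closing price* $p$, at which neither side wants to trade further, satisfy
$$
p=\nabla u_\mu(x),\qquad x\in\partial G(p).
$$
Write $\xi=p-\mu$ for the pricing error. The trader's payoff $U$, the makers' profit $\pi=T(x)-\mu\cdot x$, and the deadweight loss $D$ are
$$
\begin{aligned}
U&=G(p)+v(\mu,p)=\min_q\{G(q)+v(\mu,q)\},\\
\pi&=x\cdot\xi-G(p),\\
D&=v(\mu,\mu)-U-\pi=v(\mu,\mu)-v(\mu,p)-x\cdot\xi\ \ge0 .
\end{aligned}\tag{1}
$$
Under Assumption 1, whenever $p\in\Omega$ we have $x=X(\mu,p)$ and
$$
\tfrac\alpha2|\xi|^2\le D\le\tfrac\beta2|\xi|^2 .\tag{2}
$$

## 4 Competitive Markets

### 4.1 Free Entry

An infinitesimal entrant who posts a multiple of $H$ leaves the closing price unchanged and sells $\nabla H(p)$ per unit of size.

**Definition 1 (Competitive market).** A market *breaks even* if $\mathbb E\pi\ge0$. It is *competitive* if, in addition,
$$
\mathbb E\big[\nabla H(p)\cdot(p-\mu)-H(p)\big]\le0\tag{3}
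$$
for every convex, Lipschitz, $C^1$ function $H:V\to[0,\infty)$.

Smooth entrants require no tie-breaking rule. The next lemma shows that they can imitate limit orders and more general menus.

**Lemma 1 (Reach of small entrants).** Under Assumption 1, every competitive market has two properties.

(i) The closing price lies in $\Omega$ almost surely.

(ii) Let $B\subseteq\Omega$ be a Borel set that contains $p$ almost surely. Let $y:B\to V$ and $t:B\to\mathbb R$ be bounded Borel functions with
$$
y(q)\cdot q-t(q)\ge\max\{0,\ y(q')\cdot q-t(q')\}\qquad\text{for all }q,q'\in B.
$$
Then $\mathbb E[t(p)-\mu\cdot y(p)]\le0$.

See §A.1 for the proof.

### 4.2 Price Discovery without a Subsidy

Suppose that $x^*(\mu)=\nabla\Phi(\mu)$ for a convex function $\Phi$. A cost-function maker with conjugate $\Phi$ then closes at $p=\mu$. It loses $\Phi(\mu)$, and the trader receives
$$
W(\mu)=\Phi(\mu)+v(\mu,\mu).
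$$
Competition nearly reproduces this outcome and makes the trader pay the expected loss.

**Theorem 1 (Free entry aggregates information).** Maintain Assumption 1, and let $\Phi$ be convex and $C^1$ near $\Omega$.

(i) *(Existence.)* A competitive market exists. Every competitive market has $\mathbb E\pi=0$.

(ii) *(Prices.)* Every competitive market satisfies
$$
\|p-\mu\|\le\frac{2\beta\sigma+4\|x^*-\nabla\Phi(\mu)\|}{\alpha}.
$$

(iii) *(Welfare and incidence.)* If $x^*=\nabla\Phi(\mu)$, every competitive market satisfies
$$
\mathbb ED\le\frac{2\beta^3\sigma^2}{\alpha^2},\qquad
\big\|U-\big(W(\mu)-\mathbb E\Phi(\mu)\big)\big\|\le\frac{4\beta^3\sigma^2}{\alpha^2}.
$$

The left sides are totals over all claims, and $d$ does not appear on the right. For example, take $d$ independent events with additive preferences. Suppose each satisfies Assumption 1 with common constants and has an efficient trade increasing in its posterior. Then part (iii) applies, so the loss per event is $O(1/d)$.

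The proof uses one entrant. It copies the standing menu and adds the option of trading with $\Phi$ for a fee $b$. This entrant is unprofitable only if the mean squared pricing error is controlled by the dispersion of $W-U$. The gradient of $W-U$ is in turn controlled by the pricing error, so the Poincaré inequality closes the estimate. See §A.2.

The theorem also limits large entrants with arbitrary menus. By (1), a trader who buys $y$ from an entrant for $t$ and then reoptimizes receives at most $U+p\cdot y-t$. She accepts only if $t\le p\cdot y$, so the entrant earns at most $\|\xi\|\,\|y\|$ in expectation.

## 5 Central Limit Order Books

An order to sell up to $w$ units of a contract $a\in V$ at unit price $b$ has conjugate $w(a\cdot q-b)_+$. Buy orders are sell orders on $-a$. Adding all the orders on each contract gives the following class.

**Definition 2 (Order book).** A *book on $N$ contracts* is a market of the form
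$$
G(q)=\sum_{j=1}^Ng_j(a_j\cdot q),
$$
where $a_j\in V$ and each $g_j:\mathbb R\to[0,\infty]$ is closed and convex.

The contracts may be outcomes, switches, baskets, or any other positions. Ladders may be continuous or infinitely deep. No collateral constraint is imposed, and one contract may subsidize another.

**Assumption 2 (Adverse selection in many directions).** The type $\mu$ has a density, and for some $K\ge1$:

(i) *(informative trade)* $\mathbb E[x^*\cdot\mu]\ge d/K$ and $\|x^*\|^2\le Kd$;

(ii) *(light tails)* $\mathbb Ee^{a\cdot\mu}\le e^{K|a|^2/2}$ for all $a\in V$;

(iii) *(smooth density)* $\mathbb E\operatorname{div}f(\mu)\le\sqrt{Kd}\,\|f(\mu)\|$ for every Lipschitz $f:V\to V$;

(iv) *(curvature at the posterior)* there is an intersection $\mathcal P$ of at most $2d$ closed halfspaces that contains every marginal valuation $\nabla u_\mu(x)$ and on which
$$
v(\mu,q)\le v(\mu,\mu)-x^*\cdot(q-\mu)+\tfrac K2|q-\mu|^2 .
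$$

Clause (iii) follows by integration by parts when the Fisher information of $\mu$ is at most $Kd$.

**Theorem 2 (A book must misprice or be subsidized).** Under Assumption 2, there is $c>0$, depending only on $K$, such that every book on $N$ contracts satisfies
$$
\frac{\|p-\mu\|}{\sqrt d}+\frac{(-\mathbb E\pi)_+}{d}\ \ge\ \frac{c}{\log(2+N/d)} .
$$

To see the obstacle, suppose both terms on the left are at most $\varepsilon$. Then $G$ is small near a typical posterior but rises steeply just beyond it, so it bends sharply in the direction of $\mu$. A book bends only along contracts whose orders are partly filled. After smoothing, only $O(\varepsilon d)$ linearly independent contracts are in that state on average. So few contracts, chosen from a list of $N$, cannot span a fixed share of a typical $\mu$ unless $\varepsilon\log(2+N/d)$ is bounded below. See §A.3 for the proof.

## 6 The $n$-Outcome Market

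### 6.1 Shocks and Overreaction

Consider one event with $n$ outcomes and a uniform prior. Complete sets trade at par, so we take $V=\{x\in\mathbb R^n:\sum_ix_i=0\}$ and $d=n-1$. Every contract on the event is then a position in $V$ plus cash. A price $p$ represents the probabilities $(1+p_i)/n$, and money is counted in units of $1/n$ dollars.

Each outcome receives an independent shock $\theta_i$. The shocks share a fixed log-concave density that is $C^1$ on $\mathbb R$, is supported on $[-\frac14,\frac14]$, and has mean zero and finite Fisher information. An example is $4\cos^2(2\pi\theta)$ on that interval. The posterior is $\mu_i=\theta_i-\bar\theta$, where $\bar\theta$ is the average shock.

The trader overreacts by a fixed factor $1+k$, with $k>0$. We treat two specifications.

*CARA.* She has unit risk tolerance and believes the probabilities $\rho_i\propto(1+\mu_i)^{1+k}$:
$$
u_\mu(x)=-n\log\sum_i\rho_ie^{-x_i},\qquad\Phi(q)=k\sum_i(1+q_i)\log(1+q_i).\tag{4}
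$$
Here $\Phi$ is the LMSR with liquidity $k$, and we take $\Omega=\{q\in V:3^{-1-k}\le1+q_i\le3^{1+k}\ \text{for all }i\}$.

*Mean–variance.* She evaluates variance under the prior:
$$
u_\mu(x)=(1+k)\mu\cdot x-\tfrac12|x|^2,\qquad\Phi(q)=\tfrac k2|q|^2 .\tag{5}
$$
Here $\Phi$ is the quadratic scoring rule, and we take $\Omega=\{q\in V:|q_i|\le(1+k)/2\ \text{for all }i\}$.

All constants in this section depend only on $k$ and the shock density.

**Lemma 2 (Uniform primitives).** In both specifications, Assumptions 1 and 2 hold with constants independent of $n$, and $x^*=\nabla\Phi(\mu)$. The quantities $\|\mu\|^2$, $\mathbb E\Phi(\mu)$, and $\mathbb Ev(\mu,\mu)$ are all $\Theta(n)$.

See §A.4 for the proof.

### 6.2 Sharp Rates

Define the *relative error* of a market as $\operatorname{err}=\|p-\mu\|/\|\mu\|$. Its square is the fraction of the Brier-score value of the trader's information that the closing price forfeits.

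**Theorem 3 (One AMM against $N$ contracts).** In either specification, the following hold for all sufficiently large $n$.

(i) *(Competition attains the best rate.)* Every break-even market has $\operatorname{err}\ge cn^{-1/2}$. Every competitive market has $\operatorname{err}\le Cn^{-1/2}$.

(ii) *(One explicit AMM attains it.)* The market $G=(\Phi-b)_+$, with $b=\mathbb E\Phi(\mu)+10\sqrt n$, has positive expected profit and $\operatorname{err}\le Cn^{-1/2}$.

(iii) *(Books.)* Uniformly in $N$, the infimum of $\operatorname{err}$ over break-even books on $N$ contracts is
$$
\Theta\!\left(\frac1{\log(2+N/n)}+\frac1{\sqrt n}\right).
$$

See §A.5 for the proof. For the CARA trader, the market in part (ii) charges, in dollars,
$$
\inf_{0<L\le k}\Big\{L\log\Big(\frac1n\sum_ie^{x_i/L}\Big)+Lr\Big\},\qquad r=\mathcal I+\frac{10}{k\sqrt n},\tag{6}
$$
where $\mathcal I=\mathbb E\Phi(\mu)/(nk)$ is the mutual information between her type and the outcome. She chooses the LMSR depth $L$ that she wants and rents it at rate $r$. The tariff is convex, so it is itself a market in the sense of §3.

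The plain LMSR falls on the other side of the divide. Because $\sum_iq_i=0$, its conjugate is the sum of the nonnegative convex functions $k[(1+q_i)\log(1+q_i)-q_i]$. It is therefore a book on $n$ contracts, and it satisfies Theorem 2 by taking a subsidy. The advantage of (6) comes from pricing the spread on the whole order.

### 6.3 Which Mechanism Survives

**Corollary 1 (The order book is not inevitable).** In either specification, the following hold for all sufficiently large $n$.

(i) Every break-even book with $N\le e^{c\sqrt n}$ admits a strictly profitable entrant of positive size.

(ii) Every competitive market loses an $O(1/n)$ share of the expected first-best surplus. Every break-even book on $N$ contracts whose closing prices lie in $\Omega$ loses a share of at least $c/\log^2(2+N/n)$.

(iii) Against a break-even book with closing prices in $\Omega$ and $N\le e^{cn^{1/4}}$, an infinitesimal entrant profits by posting $(\Phi-b)_+$ for some $b\ge\mathbb E\Phi(\mu)$.

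For the mean–variance trader, the restriction to $\Omega$ in (ii) and (iii) can be dropped.

In particular, a platform that lists every outcome and every switch has $N=O(n^2)$. For large $n$, no choice of ladders lets it both break even and deter entry. See §A.6 for the proof.

## 7 Conclusion and Open Directions

In the many-outcome economies studied here, the trader pays for price discovery. Competition among unrestricted makers charges her approximately the expected loss of the ideal scoring-rule maker and leaves marginal prices almost undistorted. A book approaches this outcome only logarithmically in the number of listed contracts.

Four limitations suggest further work.

1. There is one arrival. Repeated trade would require a rule for resetting the rental rate in (6).
2. A large trader-level factor, such as being informed about everything or about nothing, rules out a dimension-free Poincaré constant. We do not treat such mixed populations.
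3. Theorem 2 concerns closing prices. It does not limit what an observer who knows the model could infer from order flow.
4. The rates in §6 are asymptotic, and we have not determined how many outcomes make the gap material in practice.

## A Proofs

Throughout, $\iota_S$ denotes the function equal to $0$ on $S$ and $+\infty$ elsewhere.

### A.1 Proof of Lemma 1

*Part (i).* Let $\delta(q)=\operatorname{dist}(q,\Omega)$ and $H=\sqrt{1+\delta^2}-1$, which is an admissible entrant. It earns zero when $p\in\Omega$. When $p\notin\Omega$, we have $\nabla\delta(p)\cdot(p-\mu)\ge\delta(p)$ because $\mu\in\Omega$. It then earns at least $1-(1+\delta(p)^2)^{-1/2}>0$. Hence (3) forces $p\in\Omega$ almost surely.

*Part (ii).* Put $h(q)=y(q)\cdot q-t(q)\ge0$ and fix $\varepsilon\in(0,1)$. By inner regularity, there are finitely many disjoint compact sets $B_j\subseteq B$ that together contain $p$ with probability at least $1-\varepsilon$, with $\operatorname{diam}y(B_j)\le\varepsilon$. Define
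$$
H_j(q)=\sup_{q'\in B_j}\{y(q')\cdot q-t(q')\}.
$$
Every subgradient of $H_j$ lies in the closed convex hull of $y(B_j)$. On $B_j$ we have $H_j=h$ and $H_i\le h$ for all $i$.

Choose smooth compactly supported functions $\chi_j$ equal to $1$ on $B_j$ and $0$ on the other $B_i$. Choose $A>0$ so that every $\psi_j=\chi_j+A\sqrt{1+|q|^2}$ is convex. For $\tau>0$, set
$$
H^\tau=\max\{0,\ \max_j(H_j+\tau\psi_j)\}.
$$
On $B_j$, the $j$th term exceeds every other term, including $0$, by at least $\tau$. It is therefore the maximum on a neighborhood of $B_j$.

Take $\tau$ small, and then mollify $H^\tau$ at a sufficiently small scale. The result is an admissible entrant $H$ with $|H-h|\le\varepsilon$ and $|\nabla H-y|\le2\varepsilon$ on $\bigcup_jB_j$. Its value and gradient on $\Omega$ are bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ in (3) gives
$$
0\ge\mathbb E[y(p)\cdot(p-\mu)-h(p)]=\mathbb E[t(p)-\mu\cdot y(p)].\qquad\blacksquare
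$$

### A.2 Proof of Theorem 1

*Step 1 (finitely many entrants).* Choose admissible entrants $H_1,H_2,\dots$ that are dense among all admissible entrants for uniform convergence of $(H,\nabla H)$ on $\Omega$. For $w\in[0,m]^m$, let
$$
G_w=\iota_\Omega+\sum_{j\le m}w_jH_j .
$$
Its closing price is the unique minimizer of $G_w+v(\mu,\cdot)$ and is continuous in $(w,\mu)$. Thus the left side $\Pi_j(w)$ of (3), evaluated at $H_j$, is continuous in $w$.

By Brouwer's theorem, the map that sends each $w_j$ to the point of $[0,m]$ nearest to $w_j+\Pi_j(w)$ has a fixed point. There, $\Pi_j<0$ implies $w_j=0$, and $\Pi_j>0$ implies $w_j=m$.

The trade is $x=x_0+\sum_jw_j\nabla H_j(p)$, with $x_0$ in the normal cone of $\Omega$ at $p$. Since $x_0\cdot\xi\ge0$,
$$
\mathbb E\pi\ge\sum_jw_j\Pi_j=m\sum_j(\Pi_j)_+\ge0 .
$$
Let $R=\max_{\Omega\times\Omega}|X|$ and $R'=R\operatorname{diam}\Omega$. By (1), $\pi\le R'-G_w(p)$. Therefore $\Pi_j\le R'/m$ for $j\le m$, and $\min G_w\le R'$.

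*Step 2 (passage to the limit).* Replace the fixed-point market by
$$
G_m(q)=\min_{q'}\{G_w(q')+R|q-q'|\}.
$$
Since $x\in\partial G_w(p)$ and $|x|\le R$, we have $G_m(p)=G_w(p)$ and $x\in\partial G_m(p)$. Trades, prices, and profits are unchanged.

The functions $G_m$ are convex, nonnegative, $R$-Lipschitz, and at most $R'$ somewhere on $\Omega$. A subsequence converges locally uniformly to a convex $G\ge0$. By strong convexity, closing prices converge for every $\mu$ to the minimizer $p$ of $G+v(\mu,\cdot)$ on $\Omega$. Trades converge to $X(\mu,p)$, which belongs to $\partial G(p)$.

Bounded convergence gives $\mathbb E\pi\ge0$ and (3) for every $H_j$. Density gives (3) for every admissible $H$. So $G$ is competitive.

*Step 3 (copying the market).* Now let $G$ be any competitive market. By Lemma 1(i), almost surely $p\in\Omega$ and
$$
U=U(\mu)=\min_{q\in\Omega}\{G(q)+v(\mu,q)\}.
$$
This formula defines a Lipschitz function on $\Omega$. In particular, $G(p)$ and $x=X(\mu,p)$ are bounded.

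Let $\bar x(p)=\mathbb E[x\mid p]$. It lies in the closed convex set $\partial G(p)$ almost surely. Applying Assumption 1(ii) to two conditionally independent types with the same closing price gives $\mathbb E[x\cdot\mu\mid p]\ge\bar x(p)\cdot\mathbb E[\mu\mid p]$. Hence
$$
\mathbb E[\bar x(p)\cdot\xi-G(p)\mid p]\ge\mathbb E[\pi\mid p].\tag{7}
$$
Apply Lemma 1(ii) with $y=\bar x$ and $t(q)=\bar x(q)\cdot q-G(q)$. Together with (7), it gives $\mathbb E\pi\le0$. This completes part (i).

*Step 4 (adding an option).* Fix $b\in\mathbb R$. Put $Z=\Phi(p)-G(p)$ and let $A$ be the event $\{Z>b\}$. Define
$$
y(q)=\begin{cases}\nabla\Phi(q),&\Phi(q)-b>G(q),\\ \bar x(q),&\text{otherwise},\end{cases}
\qquad t(q)=y(q)\cdot q-\max\{G(q),\Phi(q)-b\}.
$$
Each affine function $q'\mapsto y(q)\cdot q'-t(q)$ supports the nonnegative function $\max\{G,\Phi-b\}$ on $\Omega$ at $q$. So Lemma 1(ii) applies. Because $A$ is determined by $p$, inequality (7) gives
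$$
0\ge\mathbb E\big[\mathbf 1_A(\nabla\Phi(p)\cdot\xi-\Phi(p)+b)\big]+\mathbb E[\mathbf 1_{A^c}\pi].
$$
Subtracting $\mathbb E\pi=0$ yields
$$
\mathbb E\big[\mathbf 1_A\big((\nabla\Phi(p)-x)\cdot\xi-Z+b\big)\big]\le0 .\tag{8}
$$

*Step 5 (two uses of strong convexity).* For a given $\mu$, let $\Psi=\Phi+v(\mu,\cdot)$, which is $\alpha$-strongly convex on $\Omega$. Put
$$
F(\mu)=\Psi(\mu)-U(\mu),\qquad\zeta=\nabla\Psi(\mu)=\nabla\Phi(\mu)-x^*.
$$
Then $\nabla\Psi(p)=\nabla\Phi(p)-x$ and $Z=F+\Psi(p)-\Psi(\mu)$. Strong convexity at $p$ and at $\mu$ gives, respectively,
$$
(\nabla\Phi(p)-x)\cdot\xi-Z\ge\tfrac\alpha2|\xi|^2-F,\qquad
Z\ge F+\zeta\cdot\xi+\tfrac\alpha2|\xi|^2 .
$$
The first inequality and (8) give $\frac\alpha2\mathbb E[\mathbf 1_A|\xi|^2]\le\mathbb E[\mathbf 1_A(F-b)]$. On $A^c$, the second gives $\frac\alpha2|\xi|^2\le b-F+|\zeta||\xi|$. Adding,
$$
\tfrac\alpha2\|\xi\|^2\le\mathbb E|F-b|+\|\zeta\|\,\|\xi\|.\tag{9}
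$$

*Step 6 (closing the estimate).* The function $G(p)+v(\cdot,p)$ lies above $U$ and touches it at $\mu$. Hence $\nabla U(\mu)=\nabla_\mu v(\mu,p)$ almost surely, and
$$
\nabla F(\mu)=\zeta+\nabla_\mu v(\mu,\mu)-\nabla_\mu v(\mu,p),\tag{10}
$$
where $\nabla_\mu$ differentiates the first argument. Thus $|\nabla F|\le|\zeta|+\beta|\xi|$.

Take $b=\mathbb EF$ in (9) and apply the Poincaré inequality:
$$
\tfrac\alpha2\|\xi\|^2\le\sigma\|\zeta\|+(\beta\sigma+\|\zeta\|)\|\xi\|.
$$
If $\|\xi\|\ge\sigma$, the right side is at most $(\beta\sigma+2\|\zeta\|)\|\xi\|$, which gives part (ii). If $\|\xi\|<\sigma$, part (ii) holds because $\alpha\le\beta$.

Finally, let $\zeta=0$. Then (2) and part (ii) bound $\mathbb ED$. By (1), $F=W-U=\Phi(\mu)+D+\pi$, so $\mathbb EF=\mathbb E\Phi(\mu)+\mathbb ED$. Therefore
$$
\|F-\mathbb E\Phi(\mu)\|\le\sigma\beta\|\xi\|+\mathbb ED\le4\beta^3\sigma^2/\alpha^2.\qquad\blacksquare
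$$

### A.3 Proof of Theorem 2

Let $\varepsilon>0$ be any upper bound on the left side of the claimed inequality. We may assume $\varepsilon\le1/(400K^5)$.

Replace $G$ by $G+\iota_{\mathcal P}$. This is a book on $N'=N+2d$ contracts with the same trade, closing price, and profit. Define
$$
M(z)=\min_q\Big\{G(q)+\frac{|q-z|^2}{2\varepsilon}\Big\},\qquad\phi(s)=\mathbb EM(s\mu),\qquad S=20K^2\varepsilon\le\tfrac12 .
$$
The Moreau envelope $M$ is nonnegative, and its gradient is $1/\varepsilon$-Lipschitz. At the minimizer $q$ we have $\nabla M(z)=(z-q)/\varepsilon$, so $|\nabla M|^2\le2M/\varepsilon$. Assumption 2(ii) implies $\|\mu\|^2\le Kd$.

*Step 1 (the envelope is small at the posterior).* Concavity of $u_\mu$ gives $(x-x^*)\cdot\xi\le0$. By (1), $G(p)\le x^*\cdot\xi-\pi$. Taking $q=p$ in the definition of $M(\mu)$,
$$
\phi(1)\le(\sqrt K+1)\varepsilon d+\tfrac12\varepsilon d\le3K\varepsilon d.
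$$

*Step 2 (it is large just beyond).* By (1) and $G(p)\ge0$, we have $G(q)\ge v(\mu,p)-v(\mu,q)$. Also $v(\mu,p)\ge v(\mu,\mu)-x^*\cdot\xi$. With Assumption 2(iv), these give
$$
G(q)\ge x^*\cdot(q-\mu)-x^*\cdot\xi-\tfrac K2|q-\mu|^2 .
$$
This holds for every $q$, since $G=\infty$ outside $\mathcal P$. Write $q=(1+S)\mu+h$. Since $\frac1{2\varepsilon}-K\ge\frac1{4\varepsilon}$,
$$
G(q)+\frac{|h|^2}{2\varepsilon}\ge Sx^*\cdot\mu-x^*\cdot\xi-KS^2|\mu|^2+x^*\cdot h+\frac{|h|^2}{4\varepsilon}.
$$
The last two terms sum to at least $-\varepsilon|x^*|^2$. Minimizing over $h$ and taking expectations,
$$
\phi(1+S)\ge\frac{Sd}K-\sqrt K\varepsilon d-K^2S^2d-K\varepsilon d\ge17K\varepsilon d.
$$

*Step 3 (reduction to finite ladders).* Each $g_j$ is an increasing limit of finite, nonnegative, convex functions with finitely many linear pieces. The corresponding envelopes increase to $M$. Indeed, their minimizers at a fixed $z$ stay bounded, and any limit point $q$ satisfies $G(q)+|q-z|^2/(2\varepsilon)\le$ the limit of the envelopes.

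By monotone convergence, we may therefore assume that every $g_j$ is finite and piecewise linear, with $\phi(1)\le3K\varepsilon d$ and $\phi(1+S)\ge16K\varepsilon d$. The trader plays no further role. Since $\phi\ge0$,
$$
\phi(1+S)+\phi(1-S)-2\phi(1)\ge10K\varepsilon d.\tag{11}
$$

*Step 4 (the Hessian is a projection).* For $I\subseteq\{1,\dots,N'\}$, let $\mathsf P_I$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in I\}$.

The kinks of the ladders define a finite hyperplane arrangement. Fix one of its relatively open faces $\mathcal F$, and let $I$ index a basis of the contracts that are at a kink on $\mathcal F$. Then $\mathcal F$ is parallel to $\ker\mathsf P_I$. On $\mathcal F$, the subdifferential $\partial G$ is a fixed polytope $Y_{\mathcal F}$ parallel to the range of $\mathsf P_I$.

If $z=q+\varepsilon y$ with $q\in\mathcal F$ and $y\in Y_{\mathcal F}$, then $\nabla M(z)=y$. So $\nabla M$ is affine on $\mathcal F+\varepsilon Y_{\mathcal F}$, with linear part $\mathsf P_I/\varepsilon$. These finitely many convex sets cover $V$. Thus, for almost every $z$,
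$$
\nabla^2M(z)=\mathsf P_{J(z)}/\varepsilon,
$$
where $J(z)$ indexes linearly independent contracts.

Because $\mu$ has a density, the left side of (11) equals
$$
\frac1\varepsilon\int_{1-S}^{1+S}(S-|s-1|)\,\mathbb E|\mathsf P_{J(s\mu)}\mu|^2\,ds.
$$
Hence for some $s\in[1-S,1+S]$, the random set $J=J(s\mu)$ satisfies
$$
\mathbb E|\mathsf P_J\mu|^2\ge\frac{10K\varepsilon^2d}{S^2}=\frac d{40K^3}.\tag{12}
$$

*Step 5 (few contracts are at a kink).* Let $f(\mu)=\nabla M(s\mu)$. Then $\operatorname{div}f=s|J|/\varepsilon$ almost everywhere, and
$$
\|f(\mu)\|\le\sqrt{2\phi(1)/\varepsilon}+S\|\mu\|/\varepsilon\le23K^2\sqrt{Kd}.
$$
Assumption 2(iii) and $s\ge\frac12$ give
$$
\mathbb E|J|\le46K^3\varepsilon d.\tag{13}
$$

*Step 6 (few contracts span little).* Let $\gamma$ be an independent standard Gaussian vector in $V$. For a fixed set $I$, Assumption 2(ii) gives
$$
\mathbb Ee^{|\mathsf P_I\mu|^2/(4K)}=\mathbb Ee^{\mathsf P_I\gamma\cdot\mu/\sqrt{2K}}\le\mathbb Ee^{|\mathsf P_I\gamma|^2/4}\le2^{|I|/2}.
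$$
Put $\tau=\varepsilon d/N'<1$. Bound the term for the random set $J$ by the sum over all sets $I$:
$$
\mathbb E\Big[(\tau/\sqrt2)^{|J|}e^{|\mathsf P_J\mu|^2/(4K)}\Big]\le\sum_I\tau^{|I|}\le e^{\tau N'}.
$$
Jensen's inequality now yields
$$
\mathbb E|\mathsf P_J\mu|^2\le4K\Big(\mathbb E|J|\,\log\frac{\sqrt2N'}{\varepsilon d}+\varepsilon d\Big).
$$
Combine this with (12) and (13), and use $\varepsilon\log(1/\varepsilon)\le\sqrt\varepsilon$. For a constant $C$ depending only on $K$,
$$
1\le C\varepsilon\log(2+N/d)+C\sqrt\varepsilon .
$$
One of the two terms is at least $\frac12$. In either case $\varepsilon\ge c/\log(2+N/d)$. $\blacksquare$

### A.4 Proof of Lemma 2

Let $\mathsf P$ be the orthogonal projection of $\mathbb R^n$ onto $V$, so that $\mu=\mathsf P\theta$.

*Step 1 (information).* A log-concave law on an interval satisfies a Poincaré inequality. That inequality passes to products and to orthogonal projections with the same constant, which gives Assumption 1(iii). Hoeffding's lemma gives Assumption 2(ii), since $a\cdot\mu=a\cdot\theta$ for $a\in V$.

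For $f:V\to V$, the divergence of $\theta\mapsto f(\mathsf P\theta)$ in $\mathbb R^n$ equals $(\operatorname{div}f)(\mu)$. Integration by parts in $\theta$ and the Cauchy–Schwarz inequality give Assumption 2(iii). Finally, $\|\mu\|^2=(n-1)\operatorname{Var}\theta_1$ and $|\mu_i|\le\frac12$.

*Step 2 (demand).* For the mean–variance trader, $v(\mu,q)=\frac12|(1+k)\mu-q|^2$. Assumptions 1(i), 1(ii), and 2(iv) are immediate, with $\mathcal P=V$, and $x^*=k\mu$.

For the CARA trader, let $\mathcal P=\{q\in V:q_i\ge-1\text{ for all }i\}$. On $\mathcal P$, the Gibbs variational formula gives
$$
v(\mu,q)=\sum_i(1+q_i)\log\frac{1+q_i}{n\rho_i}.
$$
In its interior, with logarithms taken coordinatewise,
$$
X(\mu,q)=\mathsf P\big[(1+k)\log(\mathbf 1+\mu)-\log(\mathbf 1+q)\big].
$$
Assumptions 1(i) and 1(ii) follow, as does $x^*=\nabla\Phi(\mu)$. The inequality $\log s\le s-1$ and $\sum_i(q_i-\mu_i)=0$ give Assumption 2(iv):
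$$
v(\mu,q)-v(\mu,\mu)+x^*\cdot(q-\mu)=\sum_i(1+q_i)\log\frac{1+q_i}{1+\mu_i}\le\sum_i\frac{(q_i-\mu_i)^2}{1+\mu_i}\le2|q-\mu|^2 .
$$

*Step 3 (scales).* In both cases $\Phi(0)=0$, $\nabla\Phi(0)=0$, and $cI\preceq\nabla^2\Phi\preceq CI$ on $\Omega$. So $x^*\cdot\mu$, $|x^*|^2$, and $\Phi(\mu)$ are all comparable to $|\mu|^2$. This gives Assumption 2(i).

The function $v(\mu,\cdot)$ attains its minimum, zero, at the trader's belief $\nabla u_\mu(0)$, which lies in $\Omega$. By Assumption 1(i), $v(\mu,\mu)$ is therefore comparable to $|x^*|^2$. $\blacksquare$

### A.5 Proof of Theorem 3

We use the estimates of §A.4. They imply that $|q|$ and $|X(\mu,q)|$ are at most $C\sqrt n$ on $\Omega$. The Poincaré inequality for $\Phi(\mu)$ and $|\mu|$, together with Chebyshev's inequality, gives
$$
\operatorname{Var}\Phi(\mu)\le Cn,\qquad\Pr(|x^*|^2<cn)\le C/n.\tag{14}
$$

*Step 1 (part (i)).* The upper bound is Theorem 1(ii) combined with Lemma 2.

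For the lower bound, take any break-even market and let $F=W-U$. In both specifications $U$ is Lipschitz on $\Omega$, and $\nabla_\mu v(\mu,q)$ is affine in $q$ with a uniformly bounded linear part. So (10) gives $|\nabla F|\le C|\xi|$, whether or not $p\in\Omega$.

Since $U\ge v(\mu,p)\ge v(\mu,\mu)-x^*\cdot\xi$, we have $F\le\Phi(\mu)+x^*\cdot\xi$. By (1) and break-even, $\mathbb EF\ge\mathbb E\Phi(\mu)$. Therefore
$$
\mathbb E\big(\mathbb E\Phi(\mu)-\Phi(\mu)\big)_+\le\mathbb E|F-\mathbb EF|+\|x^*\|\,\|\xi\|\le C\sqrt n\,\|\xi\|.
$$
Write $\Phi(q)=\sum_i\varphi(q_i)$, with $\varphi$ smooth and strictly convex on $[-\frac12,\frac12]$. A Taylor expansion in $\bar\theta$ gives
$$
\Phi(\mu)=\sum_i\big[\varphi(\theta_i)-\theta_i\,\mathbb E\varphi'(\theta_1)\big]+R_n,\qquad\mathbb E|R_n|\le C.
$$
The summands are i.i.d. and bounded, and they have positive variance by strict convexity. By the central limit theorem, $\mathbb E(\mathbb E\Phi(\mu)-\Phi(\mu))_+\ge c\sqrt n$ for large $n$. Hence $\|\xi\|\ge c$.

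*Step 2 (two markets with variable depth).* Fix a small constant $\varepsilon_0$ and a scale $w\in[\sqrt n,\varepsilon_0n]$. Put
$$
b=\mathbb E\Phi(\mu)+10w,\qquad\eta=b-\Phi(\mu).
$$
Then $\mathbb E\eta=10w$ and $\|\eta\|\le Cw$. Consider $G=h(\Phi-b)$, where either $h(t)=t_+$ or $h(t)=we^{t/w}$.

For $\lambda\ge0$, let $\omega=(1+k)/(1+\lambda k)$. The minimizer of $\lambda\Phi+v(\mu,\cdot)$ is $\omega\mu$ for the mean–variance trader, and is given by $1+p_i\propto(1+\mu_i)^\omega$ for the CARA trader. It lies in $\Omega$ and is continuous in $\lambda$. By the intermediate value theorem, the market has an outcome with
$$
p\in\Omega,\qquad x=\lambda\nabla\Phi(p),\qquad\lambda\in\partial h(\Phi(p)-b).
$$
Since $1\in\partial h(0)$, we have $(1-\lambda)(\Phi(p)-b)\le0$.

If $\lambda>1$, then $\Phi(p)\ge b\ge cn$, so $|\nabla\Phi(p)|\ge\Phi(p)/|p|\ge c\sqrt n$. As $|x|\le C\sqrt n$, it follows that $\lambda\le C$ always.

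*Step 3 (their error and revenue).* The point $p$ minimizes $\lambda\Phi+v(\mu,\cdot)$, and $\mu$ minimizes $\Phi+v(\mu,\cdot)$. Adding the two strong-convexity inequalities gives
$$
\alpha|\xi|^2\le(1-\lambda)(\Phi(p)-\Phi(\mu))\le(1-\lambda)\eta=:\Gamma.
$$
The identity
$$
(1-\lambda)x^*=(x^*-x)+\lambda(\nabla\Phi(p)-\nabla\Phi(\mu))
$$
gives $|1-\lambda|\,|x^*|\le C|\xi|$. Hence $\Gamma^2|x^*|^2\le C\eta^2\Gamma$, and so $\Gamma\le C\eta^2/|x^*|^2$. Also $\Gamma\le C|\eta|$. Use the first bound when $|x^*|^2\ge cn$ and the second otherwise. By (14) and Cauchy–Schwarz,
$$
\alpha\|\xi\|^2\le\mathbb E\Gamma\le Cw^2/n+Cw/\sqrt n\le Cw^2/n.\tag{15}
$$
Convexity of $\Phi$ also gives
$$
x\cdot\xi\ge\lambda(\Phi(p)-\Phi(\mu))=\eta-\Gamma+\lambda(\Phi(p)-b).\tag{16}
$$

*Step 4 (part (ii)).* Take $h(t)=t_+$ and $w=\sqrt n$. Then $\lambda(\Phi(p)-b)=G(p)$. By (15) and (16), $\|\xi\|\le C$ and $\mathbb E\pi\ge10\sqrt n-C>0$.

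*Step 5 (a mixture of ladders).* From now on take $h(t)=we^{t/w}$. Then $G(p)=w\lambda$ and $\Phi(p)-b=w\log\lambda$. Since $\lambda\log\lambda-3\lambda\ge-e^2$, inequalities (15) and (16) give, for small $\varepsilon_0$,
$$
\mathbb E[x\cdot\xi-3G(p)]\ge(10-e^2)w-Cw^2/n\ge2w.\tag{17}
$$

Let $\kappa=k/w$. We define a random contract $a$, a vector $\tilde q$ for each price $q$, and $\Lambda(z)=\log\mathbb E_ae^{a\cdot z}$.

For the mean–variance trader, take $\tilde q=q$ and $a\sim N(0,\kappa I)$ on $V$. Then $\Lambda(z)=\kappa|z|^2/2$.

For the CARA trader, take $\tilde q=\mathbf 1+q$. The totally right-skewed $1$-stable law with scale $\pi/2$ satisfies $\mathbb Ee^{-sY}=e^{s\log s}$ for $s>0$ (Samorodnitsky and Taqqu 1994, §1.2). Let $a_i=-\kappa Y_i-\kappa\log\kappa$, with independent $Y_i$ of this law. Then $\Lambda(z)=\kappa\sum_iz_i\log z_i$ for positive $z$.

In both cases $\Lambda(\tilde q)=\Phi(q)/w$, so near $\Omega$,
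$$
G(q)=we^{-b/w}\,\mathbb E_ae^{a\cdot\tilde q}.
$$
For $q\in\Omega$, direct differentiation shows that each of
$$
\Lambda(2\tilde q)-2\Lambda(\tilde q),\qquad\operatorname{tr}\nabla^2\Lambda(2\tilde q),\qquad|\nabla\Lambda(2\tilde q)|^2
$$
is at most $Cn/w$.

*Step 6 (sampling the contracts).* Draw independent copies $a^1,\dots,a^m$ of $a$, and set
$$
\hat g(q)=\frac{we^{-b/w}}m\sum_{j=1}^me^{a^j\cdot\tilde q},\qquad\hat G=\hat g+\iota_\Omega .
$$
This is a book on $m+n$ contracts. Keep $(x,p)$ for the outcome under $G$, and put $\Delta=\nabla\hat g(p)-\nabla G(p)$. For each type, $\mathbb E_a\hat g(p)=G(p)$ and $\mathbb E_a\Delta=0$. Moreover,
$$
\begin{aligned}
\mathbb E_a|\Delta|^2&\le\frac{w^2e^{-2b/w}}m\,\mathbb E_a\big[|a|^2e^{2a\cdot\tilde p}\big]\\
&=\frac{w^2\lambda^2}m\,e^{\Lambda(2\tilde p)-2\Lambda(\tilde p)}\big(\operatorname{tr}\nabla^2\Lambda+|\nabla\Lambda|^2\big)(2\tilde p)\ \le\ \frac{w^2}m\,e^{C_1n/w}
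\end{aligned}
$$
for a constant $C_1$. Take $m=\lceil ne^{C_1n/w}\rceil$. By Markov's inequality, some draw of the contracts satisfies both
$$
\|\Delta\|^2\le3w^2/n,\qquad\mathbb E\hat g(p)\le3\,\mathbb EG(p).
$$

Fix that draw, and let $(\hat x,\hat p,\hat\pi)$ be the book's outcome. The function $\hat g+v(\mu,\cdot)$ is $\alpha$-strongly convex on $\Omega$, is minimized there at $\hat p$, and has gradient $\Delta$ at $p$. Hence $|\hat p-p|\le|\Delta|/\alpha$ and $|\hat x-x|\le\beta|\Delta|/\alpha$. With (15),
$$
\|\hat p-\mu\|\le Cw/\sqrt n .
$$
Because $\hat x\in\partial\hat G(\hat p)$,
$$
\hat\pi=\hat x\cdot(\hat p-\mu)-\hat G(\hat p)\ge\hat x\cdot\xi-\hat g(p).
$$
By (17), for small $\varepsilon_0$,
$$
\mathbb E\hat\pi\ge2w-C\|\Delta\|\,\|\xi\|\ge2w-Cw^2/n>0 .
$$
We have obtained a break-even book with at most $3ne^{C_1n/w}$ contracts and relative error at most $Cw/n$.

*Step 7 (part (iii)).* If $N\ge3ne^{C_1/\varepsilon_0}$, apply Step 6 with
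$$
w=\max\Big\{\sqrt n,\ \frac{C_1n}{\log(N/(3n))}\Big\}.
$$
Otherwise use the empty book, whose relative error is bounded. This proves the upper bound. The lower bound follows from Theorem 2, Lemma 2, and part (i). $\blacksquare$

### A.6 Proof of Corollary 1

*Part (i).* By Theorem 3(i) and (iii), a competitive book must have $\log(2+N/n)\ge c'\sqrt n$. So, for small $c$ and large $n$, a break-even book with $N\le e^{c\sqrt n}$ violates (3) for some admissible $H$.

For fixed $n$, the function $v(\mu,\cdot)$ is strongly convex on its whole domain. Adding $\delta H$ to the book therefore moves each closing price by $O(\delta)$. The entrant's profit per unit of $\delta$ converges pointwise to the integrand in (3), and by convexity it is at least $-H(\mu)$. Fatou's lemma makes its expectation positive for small $\delta>0$.

*Part (ii).* The expected first-best surplus is $\Theta(n)$ by Lemma 2. The first claim is then Theorem 1(iii). The second follows from (2) and Theorem 2.

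*Part (iii).* Break-even gives $\mathbb E[x\cdot\xi]\ge0$. Hence, by convexity of $\Phi$ and Theorem 2,
$$
\mathbb E[\Phi(p)-\Phi(\mu)]\ge\mathbb E[(x^*-x)\cdot\xi]\ge\alpha\|\xi\|^2\ge\frac{c'n}{\log^2(2+N/n)}.
$$
Put $\bar b=\mathbb E\Phi(\mu)$ and $Y=(\Phi(p)-\bar b)_+$. The last expression is also a lower bound on $\|Y\|$.

The entrant $(\Phi-b)_+$ trades when $\Phi(p)>b$. It then earns $\nabla\Phi(p)\cdot\xi-\Phi(p)+b\ge b-\Phi(\mu)$. Integrating its expected profit over $b\ge\bar b$ gives at least
$$
\mathbb E\big[\tfrac12Y^2-Y(\Phi(\mu)-\bar b)\big]\ge\|Y\|\big(\tfrac12\|Y\|-C\sqrt n\big),
$$
by (14). This is positive when $N\le e^{cn^{1/4}}$ with $c$ small. So some $b\ge\bar b$ is strictly profitable.

For the mean–variance trader, the curvature bounds used in parts (ii) and (iii) hold on all of $V$, so closing prices need not lie in $\Omega$. $\blacksquare$
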